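\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\tit}[1]{\textit{#1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Th}{\mathit{Th}}
\newcommand{\non}{{\sim}}
\newcommand{\naf}{\mathbf{not}~}
\newcommand{\lt}{\mathit{lt}}
\newcommand{\bad}{\mathit{bad}}
\newcommand{\on}{\mathit{on}}

\begin{document}
\pagestyle{headings}

\title{Total Models and Yablo Ladders\\ in Defeasible Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The models of defeasible logic are partial belief states, taken over all
structures elementarily equivalent to the intended domain.
We ask when partiality is forced.
We prove that, for any domain, a finite theory with no total model contains
the pattern of Yablo's paradox: over some such structure there are literals
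$b_1,b_2,\ldots$, not necessarily distinct, and numbers $r_1,r_2,\ldots$
such that $b_i$ depends negatively on every later $b_j$ through at most
$r_i$ rules.
In general the $r_i$ cannot be bounded, and excluding cycles does not help:
over any domain with a successor function, every theory has a cycle-free
counterpart with the same consequences and total models on the original
literals.
The first result holds for all first-order recursions with signed
dependencies. It implies that a resplendent digraph has a kernel whenever
it satisfies the hypothesis of Walicki's conjecture.
\end{abstract}

\section{Introduction}

Defeasible logic is a sceptical, rule-based logic for reasoning with
exceptions \cite{Nute,Billington}.
Maher \cite{Maher} gave a model theory for the defeasible logic \tit{DL},
building on Kunen's semantics of logic programs \cite{Kunen87}.
It has two distinctive features.
Models are partial: they may leave open whether a literal is believed.
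And they range over all structures that satisfy $\Th(\D)$,
the first-order theory of the intended domain $\D$.

Partiality separates this semantics from the familiar kind, in which a
theory has a set of complete belief states and one concludes what they all
agree on.
It is therefore natural to ask what forces a theory to have only partial
models, and when the total models already determine its consequences.
For finite propositional theories, the only obstacle to a total model is
self-defeat, that is, a cycle of dependencies with an odd number of attacks.
This goes back to Richardson \cite{Richardson}.
Over infinite domains there is also Yablo's paradox \cite{Yablo},
a sequence of statements each of which denies all later ones.
The question is whether there is anything else.

In logic programming, this is the consistency problem for Clark's completion
\cite{Clark}.
Kunen \cite{Kunen89} and Sato \cite{Sato} proved consistency when there is
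no odd cycle among predicate symbols.
Sato also obtained Herbrand models from conditions on ground atoms.
One is that the relation ``depends both evenly and oddly on'' is
well-founded.
Another is that there is no odd cycle and no clause has a local variable.

The question has also been studied for reference graphs of sentences,
where the domain is held fixed \cite{RRM}.
Beringer and Schindler \cite{BS} conjectured that every paradox contains a
cycle or a Yablo minor.
Walicki \cite{Walicki} made a corresponding conjecture about kernels of
digraphs, which has been proved for digraphs with countably many ends
\cite{DW}.
However, a recent note \cite{Note} constructs a countable acyclic graph that
supports a paradox and has no Yablo minor of the conjectured kind.

Less is known when the domain may vary over the models of $\Th(\D)$.
The closest result is due to Schmerl \cite{Schmerl}:
a digraph whose bounded neighbourhoods have bounded height has an elementary
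extension with a kernel.
He extracted it from the construction by Enayat and Visser \cite{EV} of the
satisfaction classes of Kotlarski, Krajewski and Lachlan \cite{KKL}.

In this paper we show that, in Maher's semantics, there is nothing else.
Every theory without a total model has, over some model of $\Th(\D)$,
a configuration that we call a {\em ladder} (Theorem~\ref{thm:main}).
A ladder contains a Yablo sequence in which the $i$th member reaches all
later members within a number $r_i$ of steps.
Odd cycles give ladders whose members repeat.
No assumption is made on the domain, and the proof applies to any
first-order recursion with signed dependencies.
It extends Schmerl's theorem, and it gives a kernel in every resplendent
digraph that satisfies Walicki's hypothesis.
It also shows that the consequences of a ladder-free theory are those of its
total models, for every literal that depends on no literal both evenly and
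oddly.

We then show that ladders with unbounded $r_i$ really do cause paradoxes.
This may be unexpected, since a first-order refutation is finite and the
dependencies in such a ladder are arbitrarily long.
We give eleven clauses, using only zero and successor, that have no cycle of
ground dependencies and whose completion is inconsistent.
With their help, over any domain with a successor, all cycles can be removed
from a theory without changing its consequences or its total models.
We also prove a converse to the main theorem for graphs, but only for
ladders whose $r_i$ grow at most linearly, and for general recursions.
We do not obtain an exact characterization.

The next section recalls \tit{DL} and its models.
We then introduce ladders, prove that total models exist in their absence,
and derive the completeness result.
After that we construct theories without total models.
Finally, we discuss logic programs and kernels.
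We use standard model theory as in \cite{Hodges}.

\section{The Defeasible Logic \tit{DL}} \label{sec:DL}

We work with the first-order form of \tit{DL}, with constraints, that is
outlined in \cite{Maher}.
A {\em domain} is a structure $\D$ for a signature $\Sigma$.
Literals are built from $\Sigma$-terms and a finite set of further predicate
symbols, and $\non q$ is the complement of the literal $q$.

A {\em rule} has a label, a finite set of literals as its body, a literal as
its head, and a {\em constraint}, which is a first-order $\Sigma$-formula.
It is strict ($\rightarrow$), defeasible ($\Rightarrow$), or a defeater
($\leadsto$).
A {\em fact} is a literal with a constraint.
A {\em theory} $\T=(F,R,>)$ consists of finitely many facts and rules,
and a superiority relation on labels.
Arbitrary infinite collections of facts can be expressed by adding relations
to $\Sigma$.

Let $\M$ be a $\Sigma$-structure, and let $B_\M$ be the set of literals whose
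arguments are elements of $\M$.
Over $\M$, a fact or rule stands for those of its instances that satisfy its
constraint.
For $q\in B_\M$, we write $R[q]$ for the rule instances with head $q$,
$R_s[q]$ for the strict ones, and $R_{sd}[q]$ for those that are strict or
defeasible.

A {\em state} is a function $g:B_\M\to\{0,1,2\}$.
The three values mean ``not believed'', ``believed but not known'', and
``known''.
For a rule instance $r$, let $g(r)$ be the least value of $g$ on its body,
or $2$ if the body is empty.
We say that $q$ is {\em definite under} $g$ if $q$ is a fact or
$g(r)=2$ for some $r\in R_s[q]$.
Given states $g$ and $h$, let $\Phi_q(g,h)=2$ if $q$ is definite under $g$.
Otherwise let $\Phi_q(g,h)=1$ if
\begin{enumerate}
\item $g(r)\geq 1$ for some $r\in R_{sd}[q]$, and
\item $\non q$ is not definite under $h$, and
\item for every $r'\in R[\non q]$, either $h(r')=0$, or some
$r''\in R_{sd}[q]$ has $g(r'')\geq 1$ and $r''>r'$.
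\end{enumerate}
In all other cases let $\Phi_q(g,h)=0$.
Thus support is evaluated in $g$, and opposition in $h$.

\begin{definition}
A {\em model} of $\T$ over $\M$ is a pair of states $l\leq u$ such that
$l=\Phi(l,u)$ and $u=\Phi(u,l)$.
It is {\em total} if $l=u$.
The conclusions $+\Delta q$, $+\partial q$, $-\Delta q$ and $-\partial q$
{\em hold} in the model if, respectively,
$l(q)=2$, $l(q)\geq 1$, $u(q)\leq 1$ and $u(q)=0$.
\end{definition}

This is Maher's definition, written with lower and upper bounds in the style
of \cite{Fitting}.
The six intervals in $\{0,1,2\}$ are the six possible epistemic statuses.
The equation for $l$, read at the thresholds $2$ and $1$, gives his two
conditions for \tit{True}, and the equation for $u$ gives his two conditions
for \tit{False}.

A conclusion about a ground literal is a {\em consequence} of $\T$ if it
holds in every model of $\T$ over every model of $\Th(\D)$.
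This is the notion that \cite{Maher} matches with provability.
Over each $\M$, transfinite iteration of
$(l,u)\mapsto(\Phi(l,u),\Phi(u,l))$ from the constant states $(0,2)$
increases $l$, decreases $u$, and preserves $l\leq u$.
It ends in the {\em least model}, and a conclusion holds there iff it holds
in all models over $\M$.

It is convenient to write some rules as {\em clauses}.
The clause $p\leftarrow a_1,\ldots,a_m,\naf b_1,\ldots,\naf b_n$
abbreviates the rule
$a_1,\ldots,a_m,\bar b_1,\ldots,\bar b_n\Rightarrow p$.
Here $\bar b$ uses a new predicate symbol, whose rules are
$\Rightarrow\bar b(\vec X)$ and $b(\vec X)\leadsto\neg\bar b(\vec X)$.
These rules take no part in the superiority relation.
In a total model $\bar b$ is believed iff $b$ is not.
Hence an atom whose predicate is defined only by clauses is believed iff
the body of one of its clause instances is true.
This is Clark's completion.

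We will use Yablo's argument in the following form (see \cite{Ketland}).

\begin{lemma} \label{lem:yablo}
Let $\prec$ be a transitive relation on a non-empty set $I$, such that for
every $i$ there is $j$ with $i\prec j$.
There is no $Y\subseteq I$ such that, for all $i$,
$i\in Y$ iff no $j\in Y$ has $i\prec j$.
\end{lemma}
\begin{proof}
Suppose $i\in Y$, and choose $j$ with $i\prec j$.
Then $j\notin Y$, so $j\prec k$ for some $k\in Y$.
But then $i\prec k$, which is impossible.
So $Y$ is empty, and the condition now puts every $i$ in $Y$. \qed
\end{proof}

\begin{example} \label{ex:last}
Let $\D=(\mathbb{N},0,s)$, and consider the rules
\[
\begin{array}{rcl}
 & \Rightarrow & \tit{last}(T)\\
\tit{soon}(s(T),N) & \leadsto & \neg\tit{last}(T)\\
\tit{last}(T) & \Rightarrow & \tit{soon}(T,0)\\
\tit{soon}(s(T),N) & \Rightarrow & \tit{soon}(T,s(N))
\end{array}
\]
In a total model over $\D$, $\tit{soon}(t,n)$ would be believed iff
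$\tit{last}(t+n)$ is.
By Lemma~\ref{lem:yablo} there is no such model.
We will see that there is a total model over an elementary extension of $\D$.
\end{example}

\section{Ladders} \label{sec:ladders}

The {\em dependency graph} of $\T$ over $\M$ has vertex set $B_\M$.
If $R_{sd}[q]$ is empty then no edge leaves $q$.
Otherwise there is a {\em positive} edge from $q$ to each body literal of a
rule in $R_{sd}[q]$, and a {\em negative} edge from $q$ to each body literal
of a rule in $R[\non q]$.
Walks and cycles are finite and directed.
They are {\em even} or {\em odd} according to their number of negative edges.

Our proofs need only the following features of a theory.

\begin{definition}
A {\em signed system} over $\D$ consists of a set $V$ of vertices,
relations of positive and negative edges on $V$,
a finite linearly ordered set of values, and an operator $\Phi$.
The set $V$ is a finite disjoint union of definable sets of tuples,
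and the edge relations are definable.
A {\em state} maps vertices to values.
We require that
\begin{enumerate}
\item for each value $a$, the statement $\Phi_v(g,h)=a$ is given by a
first-order formula in $v$, with relation symbols for the states $g$ and $h$;
\item over every model of $\Th(\D)$, we have $\Phi_v(g,h)\leq\Phi_v(g',h')$
whenever $g\leq g'$ on the positive successors of $v$ and $h\geq h'$ on its
negative successors.
\end{enumerate}
A state $f$ is {\em correct at} $v$ if $f(v)=\Phi_v(f,f)$,
and is a {\em solution} if it is correct at every vertex.
\end{definition}

By the second condition, correctness at $v$ depends only on the values at
$v$ and its successors.
Every theory is a signed system, and its solutions are its total models.

For a set $S$ of vertices, a vertex $b\in S$ and $r\in\mathbb{N}$,
let $S[b,r]$ be the set of vertices that can be reached from $b$ both by an
even walk and by an odd walk, each lying in $S$ and of length at most $r$.

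\begin{definition}
A {\em ladder} is an infinite sequence of vertices $b_1,b_2,\ldots$,
its {\em rungs}, together with numbers $r_1,r_2,\ldots$, its {\em radii},
and sets of vertices $S_0,S_1,\ldots$ such that, for all $i\geq 1$,
\[
b_i\in S_{i-1}\qquad\mbox{and}\qquad S_i\subseteq S_{i-1}[b_i,r_i].
\]
\end{definition}

The sets $S_i$ decrease.
Hence $b_i$ reaches every later rung by an odd walk of length at most $r_i$.
The nesting says more: $b_i$ also reaches, within $r_i$ steps, every vertex
on the walks that connect later rungs.

An odd cycle gives a ladder, with each $S_i$ equal to the cycle.
Conversely, a ladder with a repeated rung gives an odd closed walk, and hence
an odd cycle.
Yablo's graph, which has a negative edge from $m$ to $n$ whenever $m<n$,
has a ladder with $b_i=2i$, $r_i=2$ and $S_i=\{n : n\geq 2i+2\}$.

A signed system over $\D$ is {\em ladder-free} if it has no ladder over any
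model of $\Th(\D)$.
This can be tested in $\D$.
Since $S[b,r]$ grows with $S$, we may always take $S_0=V$ and
$S_i=S_{i-1}[b_i,r_i]$.
For fixed radii, the condition that $b_i\in S_{i-1}$ for all $i\leq n$ is
then first-order; we call such $b_1,\ldots,b_n$ a ladder of length $n$.
By compactness, the system has a ladder over some model of $\Th(\D)$ iff,
for some one sequence of radii, it has ladders of every finite length over
$\D$.

We can now state the main result.

\begin{theorem} \label{thm:main}
Let $\D$ be any domain.
Every ladder-free signed system over $\D$ has a solution over an elementary
extension of $\D$.
In particular, a theory that has no total model over any model of $\Th(\D)$
has a ladder over some model of $\Th(\D)$.
\end{theorem}

Before proving it, we give some sufficient conditions.
The first three correspond to hypotheses of Kunen, Sato and Schmerl.
The fourth allows levels that are not well-founded and are reset arbitrarily.

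\begin{proposition} \label{prop:free}
A theory is ladder-free if its dependency graph over $\D$ has any of the
following properties.
\begin{enumerate}
\item There is no odd cycle, even when the arguments of literals are ignored.
\item There is no odd cycle, and the out-degrees have a finite bound.
\item For each $r$ there is a bound on the number of negative edges in walks
that stay within distance $r$ from a single vertex.
\item There are a number $c$ and a map $\lambda:B_\D\to\mathbb{Z}^k$ such that
every negative edge changes $\lambda$, and, along every edge that changes
$\lambda$, the first coordinate that changes increases by at least $1$ and at
most $c$.
\end{enumerate}
\end{proposition}
\begin{proof}
The first three properties pass to all models of $\Th(\D)$.
Suppose there is a ladder.
In case 1, two rungs differ at most in their arguments, and are joined by an
odd walk.
In case 2, the set $S_1$ is finite, so a rung is repeated.
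In case 3, the odd walks from $b_2$ to $b_3$, from $b_3$ to $b_4$, and so on,
all lie within distance $r_1$ from $b_1$.
Each of these is a contradiction.

In case 4, compactness gives a ladder in an elementary extension of the
structure formed by $\D$, the ordered group $\mathbb{Z}$, and $\lambda$.
Along edges, $\lambda$ is lexicographically non-decreasing.
Suppose its first $m-1$ coordinates are constant on the rungs from $b_i$ on.
Then they are constant on all walks between those rungs.
So the $m$th coordinate is non-decreasing on those rungs, and exceeds its
value at $b_i$ by at most $cr_i$.
It is therefore eventually constant.
By induction, $\lambda$ is eventually constant on the rungs.
An odd walk between two late rungs then contains a negative edge that does
not change $\lambda$, a contradiction. \qed
\end{proof}

Example~\ref{ex:last} has property 4, with the first argument of a literal as
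its level.

\section{Existence of Total Models} \label{sec:exist}

We now prove Theorem~\ref{thm:main}.
We use an elementary chain, as in \cite{EV,Schmerl}, to pass from bounded
neighbourhoods to the whole graph.
The new step is to isolate a form of solvability for which this passage works
inside any definable set.
It can then be applied repeatedly, and an unsolvable system yields an infinite
descending sequence of unsolvable neighbourhoods.

Fix a signed system and a model $\M$ of $\Th(\D)$.
An {\em enlargement} of a structure is an expansion, by new relations, of an
elementary extension.
Whenever we have introduced a set or a state, we name it by new relation
symbols before passing to an enlargement, and we use the same letter for its
interpretation there.
Thus all first-order facts about it are preserved.
Definable sets are likewise reinterpreted by their definitions.
By the elementary chain theorem, the union of a chain of enlargements is an
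enlargement of each member.

\begin{definition}
A {\em repair} of a state $g$ on a set $X$ of vertices is a state that is
correct on $X$ and agrees with $g$ outside $X$.
Let $S$ be a set of vertices that is definable with parameters in $\M$.
Then $S$ is {\em solvable over} $\M$ if, in every enlargement of $\M$,
for every $X\subseteq S$ and every state $g$, there is a further enlargement
in which $g$ has a repair on $X$.
\end{definition}

The first lemma is the usual argument for signed programs \cite{Kunen89,Sato}.

\begin{lemma} \label{lem:sign}
Suppose a set $Y$ of vertices is divided into two parts, so that positive
edges within $Y$ stay in one part and negative edges within $Y$ go between
the parts.
Then every state $g$ has a repair on $Y$, over the same structure.
\end{lemma}
\begin{proof}
Order the states that agree with $g$ outside $Y$ by $\leq$ on the first part
and by $\geq$ on the second.
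This is a complete lattice.
The map that replaces $f(v)$ by $\Phi_v(f,f)$ for all $v\in Y$ is monotone on
it.
By the Knaster--Tarski theorem it has a fixed point. \qed
\end{proof}

\begin{lemma} \label{lem:local}
Let $S$ be definable with parameters in $\M$.
Suppose that for every elementary extension $\N$ of $\M$, every $b\in S$ in
$\N$, and every $r\in\mathbb{N}$, the set $S[b,r]$ is solvable over $\N$.
Then $S$ is solvable over $\M$.
\end{lemma}
\begin{proof}
Fix an enlargement of $\M$, a set $X\subseteq S$ and a state $g$.
Call $U\subseteq S$ {\em closed} if it contains every successor in $S$ of each
of its members.
A {\em stage} is a pair $(U,f)$, in some further enlargement, such that $U$ is
closed, $f$ agrees with $g$ outside $X$, and $f$ is correct on $X\cap U$.
A stage $(U',f')$ {\em continues} $(U,f)$ if $U\subseteq U'$ and $f'$ agrees
with $f$ on $U$.
Both notions are first-order, so they are preserved in enlargements.
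The pair $(\emptyset,g)$ is a stage.
Every successor of a vertex in $U$ lies in $U$ or outside $S$.
Hence we have:
\begin{quote}
$(*)$ If $(U,f)$ is a stage, then every state that agrees with $f$ on $U$ and
outside $X$ is correct on $X\cap U$.
\end{quote}

{\em Adding a vertex.}
Let $(U,f)$ be a stage and $b\in S$.
We find a stage that continues it and contains $b$.
For $r\in\mathbb{N}$ put
\[
X_r=(X\cap S[b,r])\setminus U.
\]
Consider the elementary diagram of the current structure, together with
sentences saying that $f'$ is a state, that $f'$ agrees with $f$ outside
$X\setminus U$, and, for each $r$, that $f'$ is correct on $X_r$.
The sets $X_r$ increase with $r$.
So any finitely many of these sentences are satisfied by a repair of $f$ on a
single $X_r$.
Such a repair exists in some enlargement, because $S[b,r]$ is solvable.
By compactness, all the sentences hold in one enlargement, and we now work
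there.

Let $C$ be the set of vertices reachable from $b$ by walks in $S$,
and let $C^{\pm}=\bigcup_r S[b,r]$.
Both sets are closed.
By $(*)$ and the choice of $f'$, the pair $(U\cup C^\pm,f')$ is a stage.
Let
\[
Y=(X\cap C)\setminus(U\cup C^\pm).
\]
For $v\in Y$, all walks in $S$ from $b$ to $v$ have the same parity.
This parity divides $Y$ as Lemma~\ref{lem:sign} requires, so $f'$ has a repair
$f''$ on $Y$.
By $(*)$ again, $f''$ is still correct on $X\cap(U\cup C^\pm)$.
Thus $(U\cup C,f'')$ is a stage.
It continues $(U,f)$ and contains $b$.

{\em Limits.}
Suppose we have a well-ordered chain of enlargements, with named stages
$(U_\alpha,f_\alpha)$ each of which continues the earlier ones.
In the union of the chain they are still stages, and they still continue one
another.
There, let $U=\bigcup_\alpha U_\alpha$, and let $f$ agree with $f_\alpha$ on
$U_\alpha$ and with $g$ outside $U$.
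Then $U$ is closed and $f$ agrees with $g$ outside $X$.
By $(*)$, $f$ is correct on each $X\cap U_\alpha$.
So $(U,f)$ is a stage that continues all the given ones.

{\em Exhausting $S$.}
Well-order the elements of $S$ in the current structure and add them one at a
time, taking limits as above.
This may create new elements of $S$, so repeat the process $\omega$ times and
take the limit.
Every element of $S$ in the final structure appeared in some round and was
added in the next.
The final stage is therefore of the form $(S,f)$, and $f$ is a repair of $g$
on $X$. \qed
\end{proof}

\begin{proposition} \label{prop:solv}
If the system is ladder-free, then $V$ is solvable over every model $\M$ of
$\Th(\D)$.
\end{proposition}
\begin{proof}
Suppose not, and let $\M_0=\M$ and $S_0=V$.
Given that $S_{i-1}$ is not solvable over $\M_{i-1}$, Lemma~\ref{lem:local}
provides an elementary extension $\M_i$, a vertex $b_i\in S_{i-1}$ and a
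number $r_i$ such that $S_i=S_{i-1}[b_i,r_i]$ is not solvable over $\M_i$.
The set $S_i$ is definable from $b_1,\ldots,b_i$, so the construction
continues.
Over the union of the $\M_i$ we obtain a ladder. \qed
\end{proof}

Theorem~\ref{thm:main} follows by taking $\M=\D$ and $X=V$.

For some domains no extension is needed.
A structure is {\em resplendent} if every sentence, with parameters and new
relation symbols, that holds in some enlargement already holds in an expansion.
Every structure has a resplendent elementary extension, and every countable
recursively saturated structure of finite signature is resplendent \cite{BaSch}.

\begin{theorem} \label{thm:resp}
If $\D$ is resplendent, then every signed system over $\D$ has a solution over
$\D$ or a ladder over $\D$.
\end{theorem}
\begin{proof}
If $V$ is solvable over $\D$, there is a solution in an enlargement, and hence
over $\D$.
Otherwise, we show that the rungs in the preceding proof can be chosen in $\D$.

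Let $S$ be definable with parameters in $\D$, and not solvable over $\D$.
By Lemma~\ref{lem:local}, in some enlargement there are $b\in S$, a number $r$,
a set $X\subseteq S[b,r]$ and a state $g$, such that $g$ has no repair on $X$
in any further enlargement.
By compactness, a single sentence $\theta$ true in that enlargement implies
that $g$ is a state and contradicts the statement that $f$ is a repair of $g$
on $X$.
That statement has no parameters, so we may quantify the parameters of $\theta$
existentially.
By resplendence, an expansion of $\D$ satisfies
\[
\theta\ \wedge\ \exists b\in S\ (X\subseteq S[b,r]).
\]
For a witness $b$ in $\D$, the set $S[b,r]$ is not solvable over $\D$. \qed
\end{proof}

\section{Completeness} \label{sec:complete}

The scepticism of \tit{DL} differs in general from scepticism by intersection.
With the clauses $p\leftarrow p$, $q\leftarrow p$ and $q\leftarrow\naf p$,
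the literal $q$ is believed in every total model, yet $+\partial q$ is not a
consequence.
Here $q$ depends on $p$ both evenly and oddly.
For ladder-free theories this is the only source of disagreement.
Kunen \cite{Kunen89} proved the analogous statement for logic programs, with
both hypotheses placed on predicate symbols.

\begin{theorem} \label{thm:complete}
Let $\T$ be a ladder-free theory over $\D$.
Let $q$ be a ground literal from which, over $\D$, no literal can be reached
both by an even and by an odd walk.
A conclusion about $q$ is a consequence of $\T$ iff it holds in every total
model of $\T$ over every model of $\Th(\D)$.
\end{theorem}
\begin{proof}
Total models are models, which gives one direction.
For the other, suppose the conclusion does not hold in a model $(l,u)$ over
$\M\models\Th(\D)$.
Let $C$ be the set of literals reachable from $q$ over $\M$.
The hypothesis on $q$ is a set of first-order sentences, so each literal of
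$C$ has a unique parity.

If the conclusion is $+\Delta q$ or $+\partial q$, let $g$ agree with $l$ on
the even literals of $C$ and with $u$ on the odd ones.
Otherwise exchange the roles of $l$ and $u$.
Define $g$ arbitrarily outside $C$.
If $g$ takes its value at $v\in C$ from $l$, then it agrees with $l$ on the
positive successors of $v$ and with $u$ on the negative ones.
So $\Phi_v(g,g)=\Phi_v(l,u)=g(v)$.
The other case is symmetric.
Hence $g$ is correct on $C$.

By Proposition~\ref{prop:solv}, in some enlargement $g$ has a repair $f$ on the
complement of $C$.
There, $C$ is still closed under successors and $g$ is still correct on $C$.
So $f$ is a total model.
Since $f(q)=g(q)$, the conclusion does not hold in it. \qed
\end{proof}

\section{Theories without Total Models} \label{sec:paradox}

It remains to see how much of the notion of a ladder is needed.
One might expect that only ladders with bounded radii matter.
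Over a non-standard domain, a long chain of dependencies becomes infinite, and
the values at its two ends need no longer agree.
This is how Example~\ref{ex:last} escapes contradiction.

Nesting closes this escape.
Each rung can inspect the chains used by later rungs, and ignore those rungs
whose chains have failed.
The remaining rungs include the first one and are closed under successor,
which is enough for Lemma~\ref{lem:yablo}.
Using such a set in place of induction is the familiar method of definable
cuts.
Related uses of Yablo's argument occur in theories of truth \cite{EP,CLW},
where an order is available in the domain.

\subsection{Ladders of Linear Growth}

Call a signed digraph $G$ {\em paradoxical} if there are a domain $\D$ and a
signed system over $\D$, with no solution over any model of $\Th(\D)$, whose
graph over $\D$ has a sign-preserving homomorphism to $G$.

\begin{theorem} \label{thm:converse}
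Let $G$ be a signed digraph.
\begin{enumerate}
\item If $G$ is paradoxical, then some elementary extension of $G$ has a ladder.
\item If $G$ has a ladder with $r_i\leq ci$ for some integer $c$ and all $i$,
then $G$ is paradoxical.
\end{enumerate}
\end{theorem}
\begin{proof}
A homomorphism sends a ladder of length $n$ to one with the same length and
radii.
So part 1 follows from Theorem~\ref{thm:main} and compactness.

For part 2, after doubling $c$ we may assume that the walks of the ladder are
non-empty: an empty walk can be replaced by going twice round the
corresponding odd walk.
We construct a set of {\em gates}, each with a level $i\geq 1$ and a position
in $S_{i-1}$.
For each $i$ there is a gate $y_i$ of level $i$, at position $b_i$.
We close the set of gates under the following operation.

Take a number $i\geq 1$, a gate $a$ of level greater than $i$, and a parity.
The position $w_0$ of $a$ lies in $S_i$.
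So there is a walk $b_i=w_m,w_{m-1},\ldots,w_0$ of that parity in $S_{i-1}$,
with $1\leq m\leq ci$.
We choose one such walk and form a {\em line} of level $i$.
It consists of $a_0=a$ and new gates $a_1,\ldots,a_{m-1}$ of level $i$, at
positions $w_1,\ldots,w_{m-1}$.
We add edges from each $a_k$ with $k\geq 1$ to $a_{k-1}$, and from $y_i$ to
$a_{m-1}$, with the signs of the corresponding edges of the walk.
Position is then a sign-preserving homomorphism to $G$.

The values are $0$ and $1$.
Each new gate $a_k$ is required to copy $a_{k-1}$ if its edge is positive, and
to negate it otherwise.
The {\em output} of the line is the value of $a_{m-1}$, negated if the edge
from $y_i$ is negative.
In a given state, call $a_k$ {\em faithful} if it agrees with $a_0$ exactly
when the walk from $w_k$ to $w_0$ is even.
Call $i$ {\em reliable} if, in every line of level at least $i$, all gates
$a_k$ with $k\leq ci$ are faithful.

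Let $\theta_i$ be the statement that no reliable $j>i$ has $y_j=1$.
It refers only to gates of level greater than $i$.
Move its negations inward.
Then replace ``$a$ has value $1$'' by ``the even line of level $i$ for $a$ has
output $1$'', and replace ``$a$ has value $0$'' by the same statement about the
odd line.
The gate $y_i$ is required to take the truth value of the result.
Outputs occur only positively in it, so we have defined a signed system.
Its domain $\D$ consists of $(\mathbb{N},<,+)$, the gates, the lines, and the
relations that describe the construction.

Suppose there is a solution over a model of $\Th(\D)$.
Every $a_0$ is faithful, and faithfulness passes from $a_{k-1}$ to $a_k$.
Applying this $c$ times shows that $1$ is reliable, and that $i+1$ is reliable
whenever $i$ is.
If $i$ is reliable then all gates on lines of level $i$ are faithful.
So even lines of level $i$ output the value of their source, and odd lines its
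negation.
Hence $y_i=1$ iff $\theta_i$ holds.
This contradicts Lemma~\ref{lem:yablo}, applied to the reliable numbers. \qed
\end{proof}

\subsection{Cycle-Free Theories}

The last proof used an order and other auxiliary relations.
We now carry out the same idea within \tit{DL}, using none of these.

A domain has a {\em successor} if it has a definable element $0$ and a
definable injective function $s$, such that $s(x)\neq 0$ and $s^n(x)\neq x$ for
all $x$ and all $n\geq 1$.
Every Herbrand domain with a constant and a function symbol of positive arity
has one.
We write $0$ and $s$ in rules as abbreviations for constraints.
A theory is {\em cycle-free} if its dependency graph over $\D$ has no cycle.
Both properties pass to all models of $\Th(\D)$.

Let $P$ consist of the following clauses.
\[
\begin{array}{rrcl}
1.~ & \lt(0,s(L)) & \leftarrow & \\
2.~ & \lt(s(J),s(L)) & \leftarrow & \lt(J,L)\\
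3.~ & v(0,s(L),K,N,X) & \leftarrow & t(K,N,X)\\
4.~ & v(s(J),s(L),K,N,X) & \leftarrow & v(J,L,K,N,X)\\
5.~ & t(K,s(N),J) & \leftarrow & \lt(J,L),\ t(K,N,X),\ \naf v(J,L,K,N,X)\\
6.~ & t(K,s(N),J) & \leftarrow & \lt(J,L),\ v(J,L,K,N,X),\ \naf t(K,N,X)\\
7.~ & \bad(J,I) & \leftarrow & \naf\lt(I,s(I))\\
8.~ & \bad(J,I) & \leftarrow & \lt(I,K),\ \lt(K,L),\ \naf\lt(I,L)\\
9.~ & \bad(J,I) & \leftarrow & \lt(I,K),\ v(J,K,K,s(N),I)\\
10.~ & z(J) & \leftarrow & \lt(J,I),\ v(J,I,I,0,0),\ \naf\bad(J,I)\\
11.~ & t(J,0,0) & \leftarrow & \on,\ \naf z(J)
\end{array}
\]
The atom $\on$ is a switch, to be defined elsewhere.
The atoms $t(j,0,0)$ are the statements of Yablo's sequence.
The atom $v(j,l,k,n,x)$ fetches $t(k,n,x)$ after counting $j$ and $l$ down
together.
The atom $t(k,s(n),j)$ reports that some such fetch, with delay $j$, has gone
wrong.
These reports are themselves $t$-atoms, so they can be fetched in turn.

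\begin{lemma} \label{lem:P}
Let $\M$ be a domain with a successor.
\begin{enumerate}
\item The dependency graph of $P$ over $\M$ has no cycle.
\item If $\on$ is false, the completion of $P$ has a model over $\M$.
\item If $\on$ is true, it has none.
\end{enumerate}
\end{lemma}
\begin{proof}
1. We may ignore the auxiliary atoms for $\mathbf{not}$, which only subdivide
edges.
Since $s$ has no periodic point, no cycle contains an $\lt$-atom, and no cycle
consists only of $v$-atoms.
It follows that any cycle contains a $t$-atom.
Let $\rho(x)=m$ if $x=s^m(0)$, and $\rho(x)=\infty$ if there is no such $m$.

A walk from one $t$-atom to the next is of one of two kinds.
If it begins with clause 5 or 6, it leads from some $t(k,s(n),j)$ to some
$t(k,n,x)$.
If it begins with clause 11, it leads from $t(j,0,0)$ through $z(j)$, and
possibly a $\bad$-atom, to some $v(j,k,k,n,x)$.
It then uses clause 4 some number $m$ of times, and ends by clause 3 at
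$t(k,n,x)$.
This requires $j=s^m(0)$ and $k=s^{m+1}(l)$ for some $l$, so
$\rho(j)<\rho(k)$.
Thus $\rho$ of the first argument never decreases, and a cycle can contain only
walks of the first kind.
But then the second argument is a periodic point of $s$.

2. Let $t$, $v$ and $z$ be false everywhere.
Let $\lt$ be the least relation closed under clauses 1 and 2, and define
$\bad$ by clauses 7 and 8.

3. Suppose there is a model.
In it, $\lt(j,l)$ implies that $l$ is in the range of $s$, and clauses 1--4
hold as equivalences.
By clauses 5 and 6, $t(k,s(n),j)$ is false iff
\begin{equation} \label{eq:audit}
v(j,l,k,n,x)\leftrightarrow t(k,n,x)
\quad\mbox{for all $x$ and all $l$ with $\lt(j,l)$.}
\end{equation}
Call $j$ {\em reliable} if
\begin{enumerate}
\item[(a)] $\lt(j,s(j))$;
\item[(b)] $\lt(j,k)$ and $\lt(k,l)$ imply $\lt(j,l)$, for all $k$ and $l$;
\item[(c)] $t(k,s(n),j)$ is false, for all $n$ and all $k$ with $\lt(j,k)$.
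\end{enumerate}
The element $0$ is reliable.
Clause 1 gives (a), and it gives (b) because $l$ is in the range of $s$.
Clause 3 gives (\ref{eq:audit}), and hence (c).

Suppose $j$ is reliable. We show that $s(j)$ is.
Clause 2 gives (a).
For (b), suppose $\lt(s(j),k)$ and $\lt(k,l)$.
Then $k=s(k')$ and $l=s(l')$, where $\lt(j,k')$ and $\lt(k',l')$.
So $\lt(j,l')$, and hence $\lt(s(j),l)$.
For (c), suppose $\lt(s(j),k)$.
By (a) and (b) for $j$ we have $\lt(j,k)$, so (\ref{eq:audit}) holds for $j$,
$k$ and every $n$.
If $\lt(s(j),l)$ then $l=s(l')$ with $\lt(j,l')$, and so
\[
v(s(j),l,k,n,x)\leftrightarrow v(j,l',k,n,x)\leftrightarrow t(k,n,x).
\]
This is (\ref{eq:audit}) for $s(j)$, as required.

Now let $j$ be reliable.
Taking $l=k$ in (\ref{eq:audit}), we see that $v(j,k,k,n,x)$ is equivalent to
$t(k,n,x)$, for all $n$ and $x$, whenever $\lt(j,k)$.
Suppose $\lt(j,i)$.
Every $k$ with $\lt(i,k)$ satisfies $\lt(j,k)$, by (b).
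So clause 9 yields $\bad(j,i)$ exactly when (c) fails for $i$.
Clauses 7 and 8 do the same for (a) and (b).
Hence $\bad(j,i)$ holds iff $i$ is not reliable.
By clauses 10 and 11, $t(j,0,0)$ therefore holds iff there is no reliable $i$
with $\lt(j,i)$ and $t(i,0,0)$.

On the reliable elements $\lt$ is transitive, by (b), and each $j$ is related
to the reliable element $s(j)$, by (a).
This contradicts Lemma~\ref{lem:yablo}. \qed
\end{proof}

It follows that the radii in Theorem~\ref{thm:main} cannot be bounded.

\begin{corollary}
Over $\D=(\mathbb{N},0,s)$ there is a cycle-free theory that has no total
model, and no ladder with bounded radii, over any model of $\Th(\D)$.
\end{corollary}
\begin{proof}
Add the clause $\on\leftarrow{}$ to $P$.
Suppose there is a ladder with all radii at most $r$.
Since there is no cycle, there is a non-empty walk of length at most $r$ from
$b_i$ to $b_j$ iff $i<j$.
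So a first-order formula orders an infinite sequence of tuples.
This is impossible, because $\Th(\D)$ is strongly minimal and hence stable.
\qed
\end{proof}

It also follows that cycles can always be eliminated.
Cook \cite{Cook} and Schlenker \cite{Schlenker} remove self-reference from
sentences by unwinding them along the order of the natural numbers.
Here no order is available, and the result holds over non-standard domains too.

\begin{theorem} \label{thm:elim}
Let $\D$ be a domain with a successor.
For every theory $\T$ there is a cycle-free theory $\T'$, of size linear in
that of $\T$, such that
\begin{enumerate}
\item over every model of $\Th(\D)$, the total models of $\T$ are exactly the
restrictions of the total models of $\T'$ to the literals of $\T$;
\item $\T$ and $\T'$ have the same consequences about the literals of $\T$.
\end{enumerate}
\end{theorem}
\begin{proof}
Give each predicate of $\T$ a new copy with one extra argument, and write $q^N$
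for the copy of the literal $q$ with extra argument $N$.
For a fixed element $n$, the literals $q^n$ form {\em layer} $n$.
The original literals form the {\em top layer}.
Each fact $q$ is replaced by the facts $q$ and $q^N$.
Each rule $a_1,\ldots,a_m\hookrightarrow q$ is replaced by the two rules
\[
a_1^0,\ldots,a_m^0\hookrightarrow q
\qquad\mbox{and}\qquad
a_1^{s(N)},\ldots,a_m^{s(N)}\hookrightarrow q^N,
\]
with the same label, constraint and arrow.
The superiority relation is unchanged.

Next we compare the top layer with layer $0$.
For each predicate $p$ of $\T$, let $q$ range over $p(\vec X)$ and
$\neg p(\vec X)$.
For $a=q$ and $a=q^0$, introduce a new atom $k_a$ with arguments $\vec X$ and
the rules $a\rightarrow k_a$ and $\leadsto\neg k_a$.
In a total model, $k_a$ is believed iff $a$ is known.
Add the clause $\on\leftarrow a,\naf b$ for each of the pairs
\[
(a,b)\ =\ (q,q^0),\ \ (q^0,q),\ \ (k_q,k_{q^0}),\ \ (k_{q^0},k_q).
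\]
In a total model, $\on$ is then believed iff the top layer differs from layer
$0$.
Finally, add $P$.

Edges of the layers lead from the top layer to layer $0$, and from layer $n$ to
layer $s(n)$.
The comparison rules are not recursive and depend only on the layers,
and neither part depends on the atoms defined in $P$.
With Lemma~\ref{lem:P}(1), this shows that $\T'$ is cycle-free.

Let $\Phi$ be the operator of $\T$.
In a total model of $\T'$, the top layer is $\Phi(f,f)$, where $f$ is layer
$0$.
By Lemma~\ref{lem:P}(3), $\on$ is not believed.
So the top layer is $f$, and $f$ is a total model of $\T$.
Conversely, given a total model of $\T$, place it on every layer.
The comparison rules then leave $\on$ unbelieved, and Lemma~\ref{lem:P}(2)
completes a total model of $\T'$.
This proves part 1.

For part 2, compare the iterations that produce the least models of $\T$ and
$\T'$ over a model of $\Th(\D)$.
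By transfinite induction, at each step every layer of $\T'$, including the top
layer, carries the pair of states reached by $\T$ at that step.
So the least models agree on the literals of $\T$. \qed
\end{proof}

\section{Other Logics}

Theorems \ref{thm:main} and \ref{thm:resp} concern arbitrary signed systems.
We record what our results give for logic programs and for kernels.

\subsection{Logic Programs}

The completion of a finite normal program, with or without constraints, is a
signed system with two values.
Its graph is the usual dependency graph of ground atoms.
Every elementary extension of a Herbrand domain satisfies Clark's equality
theory.
So Theorem~\ref{thm:main} and Lemma~\ref{lem:P} give the following.

\begin{corollary}
A finite normal program that is ladder-free over its Herbrand domain has a
consistent completion.
There is a finite normal program, with one constant and one unary function
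symbol, whose ground dependency graph has no cycle and whose completion is
inconsistent.
\end{corollary}

For the second statement, delete $\on$ from clause 11 of $P$.
The proof of Lemma~\ref{lem:P}(3) used only that $s$ is injective and omits
$0$, and the equality theory implies both.
Thus the restriction on local variables in Sato's theorem cannot be dropped,
even if non-Herbrand models are allowed.
Our result does not subsume Sato's well-foundedness condition, which yields a
model over the Herbrand domain itself.

\subsection{Kernels}

A {\em kernel} of a digraph $G=(V,E)$ is a set $K$ such that $v\in K$ iff no
successor of $v$ is in $K$.
Kernels are the solutions of a signed system on $G$ in which every edge is
negative.
They are also the total models of the theory with the rule $\Rightarrow k(X)$
and the defeater $k(Y)\leadsto\neg k(X)$, the latter constrained by $E(X,Y)$.
Schmerl's digraphs of local finite height satisfy property 3 of
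Proposition~\ref{prop:free}.
So Theorem~\ref{thm:main} contains his theorem, from which he derives that of
\cite{KKL}.

A {\em ray} is an infinite directed path.
A {\em fan} from $u$ is an infinite family of non-empty paths from $u$ that
pairwise share only $u$.
The vertex $u$ {\em dominates} a ray if it has a fan whose paths all end on
the ray.
Walicki \cite{Walicki} conjectured that, in any digraph satisfying the two
graph conditions below, every induced subgraph has a kernel.
We obtain a kernel of the digraph itself when it is resplendent.

\begin{theorem}
Let $G$ be a resplendent digraph with no odd cycle, and with no ray that
contains infinitely many vertices dominating it.
Then $G$ has a kernel.
\end{theorem}
\begin{proof}
Otherwise $G$ has a ladder, by Theorem~\ref{thm:resp}.
For $i<j$ there is no walk from $b_j$ to $b_i$, since it would complete an odd
closed walk.
So the rungs lie in distinct strong components.

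Let $A$ be an infinite set of indices greater than $i$.
A tree of shortest paths from $b_i$ to the rungs indexed by $A$ is infinite and
has depth at most $r_i$.
So it has a vertex with infinitely many children.
This vertex is reachable from $b_i$, and has a fan to the rungs indexed by some
infinite subset of $A$.

We construct paths $W_1,W_2,\ldots$, each extending the previous one, and
infinite sets $A_1\supseteq A_2\supseteq\cdots$, such that the last vertex
$u_n$ of $W_n$ has a fan to the rungs indexed by $A_n$.
The preceding paragraph gives $u_1$ and $A_1$, and we let $W_1$ consist of
$u_1$.
Given $W_n$, choose $j_n\in A_n$, other than the least element, such that the
fan path $Q$ to $b_{j_n}$ meets $W_n$ only in $u_n$.
Every vertex of $W_n$ reaches an earlier rung than $b_{j_n}$, so none is
reachable from $b_{j_n}$.
Apply the preceding paragraph to $b_{j_n}$ and the larger elements of $A_n$,
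to obtain $u_{n+1}$ and $A_{n+1}$.
Let $Q'$ be a path from $b_{j_n}$ to $u_{n+1}$, and let $x$ be its last vertex
on $Q$.
Extend $W_n$ along $Q$ to $x$, and then along $Q'$.
The result $W_{n+1}$ is a path, and it meets the strong component of
$b_{j_n}$ at $x$.

The union of the $W_n$ is a ray through the distinct vertices $u_n$.
Fix $n$ and a finite set $Z$ not containing $u_n$.
For all large $m$, the fan path from $u_n$ to $b_{j_m}$ and the strong
component of $b_{j_m}$ both avoid $Z$.
So some path from $u_n$ to another vertex of the ray avoids $Z$.
Choosing such paths one after another gives a fan.
Hence every $u_n$ dominates the ray, a contradiction. \qed
\end{proof}

\section{Conclusion}

The two features of Maher's semantics are closely connected.
Once models range over $\Th(\D)$, partiality can be forced only by a ladder,
of which self-defeat and Yablo's paradox are the basic instances.
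Without ladders, the total models determine the consequences about every
literal that depends on no literal both evenly and oddly.
The absence of cycles, on the other hand, places no restriction on total models
over a domain with a successor.
Theorem~\ref{thm:converse} leaves a gap between arbitrary ladders and ladders
of linear growth, and an exact description of the paradoxical graphs remains
open.

\end{document}
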